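# Pruned by Noise: Momentum Puts an ℓ₁ Penalty on Undecayed Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable multipliers, such as RMSNorm gains, are usually trained without weight decay (WD) next to matrices that receive it. A multiplier with no learning signal is then expected to diffuse. We show that under Adam it goes to zero instead. When centered Gaussian gradient noise enters through the effective matrix, momentum and second-moment normalization pull the multiplier toward zero at constant speed and hold it there, as an ℓ₁ penalty would. The strength of this penalty scales as $\sqrt{\eta\lambda}$ in the learning rate and WD of the *matrix*. It vanishes without momentum, and no analysis at frozen parameters detects it. The effect changes what the optimizer can learn. In sparse regression with $d$ features, AdamW without multipliers needs $\Omega(d)$ samples under every schedule, and sign descent with $k$ multipliers per feature needs $\widetilde\Theta(d^{1/(k+1)})$. AdamW with one undecayed multiplier per feature needs only $O(\log^3 d)$.

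## 1 Introduction

A learnable multiplier writes a group of weights as

$$\overline W=sW,\qquad s\in\mathbb R,\quad W\in\mathbb R^n,\tag{1}$$

where the group is a row, a column, or a whole matrix. WD holds the norm of $W$ near a noise–WD equilibrium proportional to $\sqrt{\eta/\lambda}$ (Kosson et al., 2024). Anonymous (2026) shows that training $s$ without WD lets the effective scale leave this equilibrium and improves language-model pretraining.

To separate signal from noise, that work compares each parameter with *Adam Brownian Motion* (ABM), which is Adam driven by independent centered Gaussian gradients. For an undecayed multiplier the reference diffuses freely, and departures from it are attributed to the task.

In a network, however, the two factors in (1) do not receive separate noise. A negative gradient $\xi$ for $\overline W$ gives $s\xi$ to the matrix and $\langle W,\xi\rangle$ to the multiplier. We ask: **what does an undecayed multiplier do when $\xi$ is pure noise?**

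At every frozen state both gradients are symmetric, so both mean Adam responses are zero. The moving system nevertheless drifts. For $s>0$, the mechanism has three steps:

- **M1.** A gradient that asks $s$ to grow has $\langle W,\xi\rangle>0$, so it also tends to lengthen $W$.
- **M2.** A longer $W$ enlarges the multiplier's next gradients and raises its second moment.
- **M3.** Momentum applies each gradient over those next steps. Requests to grow therefore meet a larger denominator than requests to shrink.

WD keeps $W$ short, so the imbalance does not fade with time.

**Our contribution.** Section 2 computes this drift for any nondegenerate Gaussian noise and proves that the discrete AdamW recursion follows it to zero and stays there. Section 3 shows that the drift selects features, giving exponential sample-complexity separations from AdamW without multipliers and from sign descent with any fixed number of them.

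Existing analyses of multipliers use gradient flow or SGD (Wang et al., 2026), sign updates (Lion et al., 2026), or frozen Adam responses (Anonymous, 2026). Each of these simplifications removes the mechanism above. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 A multiplier and its matrix under pure noise

### 2.1 Joint noise-only dynamics

Fix momenta $0\le\beta_1<\sqrt{\beta_2}<1$, and put $a_j=(1-\beta_1)\beta_1^j$ and $b_j=(1-\beta_2)\beta_2^j$. Adam maps a stream $g$ of negative gradients, entrywise, to

$$A_t(g)=\frac{\sum_{j\ge0}a_jg_{t-j}}{\big(\sum_{j\ge0}b_jg_{t-j}^2\big)^{1/2}},\qquad |A_t(g)|\le C_\beta:=\Big(\sum_{j\ge0}\frac{a_j^2}{b_j}\Big)^{1/2}.$$

As in the theory of Anonymous (2026), we omit the denominator offset and bias correction. Streams that start at time zero are padded with zeros, and $0/0=0$.

With $\gamma=\eta\lambda\in(0,1)$ and multiplier learning rate $\nu_t$, training is

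$$W_{t+1}=(1-\gamma)W_t+\eta A_t(s\xi),\qquad s_{t+1}=s_t+\nu_tA_t(\langle W,\xi\rangle),\tag{2}$$

started from $s_0=1$ and $|W_0|_\infty\le1/\lambda$. Throughout, $n\ge2$. By *pure noise* we mean that the $\xi_t$ are iid $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

### 2.2 The restoring drift

If $s$ is a positive constant, it cancels from the matrix update. Then $W/\eta$ approaches the stationary ABM $w$, and the multiplier is pulled downward at mean rate $\mu$, where

$$w_t=\sum_{j\ge0}(1-\gamma)^jA_{t-1-j}(\xi),\qquad \mu(\gamma)=-\mathbb E\,A_0(\langle w,\xi\rangle).\tag{3}$$

**Theorem 2.1 (Drift under pure noise; App. B).** *If $\beta_1>0$, then*

$$\mu(\gamma)=(\kappa+o(1))\sqrt{\gamma}\qquad\text{as }\gamma\to0,$$

*where $\kappa>0$ is given by (6). If $\Sigma$ has unit diagonal, then*

$$\kappa\ge c\,\frac{\operatorname{tr}\Sigma^3}{(\operatorname{tr}\Sigma^2)^{3/2}},\tag{4}$$

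*with $c>0$ depending only on the momenta.*

**Dependence on the noise.** For independent entries, (4) is of order $n^{-1/2}$. Correlated noise avoids this dilution. If the eigenvalues of $\Sigma$ are proportional to $i^{-p}$ with $p>1/2$, then $\kappa$ is bounded below independently of the matrix size.

### 2.3 From the drift to the trajectory

The mean (3) ignores the effect of a moving multiplier on the matrix, which is strong near $s=0$. The next result includes this effect and also allows a weak signal.

Call an adapted stream *$\delta$-null* if, conditionally on the past, each $\xi_t$ is within total variation distance $\delta$ of $\mathcal N(0,\Sigma)$ and has $\mathbb E|\xi_t|^2\le2\operatorname{tr}\Sigma$.

**Theorem 2.2 (Undecayed multipliers are pruned; App. C).** *Suppose $\mu=\mu(\gamma)>0$, as holds for $\beta_1>0$ and all small $\gamma$. There are $\alpha,\delta,c,C>0$, depending only on the momenta, $\Sigma$ and $\gamma$, such that (2) satisfies the following.*

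*(a) Under pure noise with $\nu_t\equiv\nu$, for every $T>0$,*

$$\max_{t\le T/\nu}\big|s_t-(1-\mu\nu t)_+\big|\to0\quad\text{in probability as }\nu\to0.$$

*(b) For every $\delta$-null stream and every constant $\nu>0$,*

$$\limsup_{t\to\infty}\mathbb E\,e^{\alpha|s_t|/\nu}\le C.$$

*(c) For every $\delta$-null stream and $\nu_t=\frac{2}{\delta\tau}e^{-t/\tau}$ with $\tau\ge C$, and for every $T\ge1$,*

$$\mathbb P\big(|s_t|\le3e^{-t/\tau}\text{ for all }t\le T\big)\ge1-CTe^{-c\tau}.$$

**An implicit ℓ₁ penalty.** The limit in (a) is the subgradient flow of $\mu|s|$. It reaches zero in finite time, whereas WD on $s$ would give exponential decay.

Part (b) gives the matching threshold behavior. A stream $\xi_t\sim\mathcal N(m,\Sigma)$ with small fixed $m\ne0$ is $\delta$-null. Although the task then consistently asks for nonzero weights, the long-run multiplier is only $O(\nu)$.

**Momentum is necessary.** If $\beta_1=0$, the multiplier's update is a bounded odd function of $\xi_t$ given the past. Under pure noise $s_t$ is then a martingale, so $\mathbb E|s_t|\ge1$ for every schedule. Freezing $W$, or replacing the multiplier's denominator by a constant, also gives $\mathbb Es_t=1$.

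## 3 Impact on sample complexity

An irrelevant input feature sends almost pure noise to its column. Theorem 2.2 suggests that a column multiplier can switch such a feature off. We now show that it can, and that tuning schedules is no substitute.

**Sparse regression.** Let $W^\star\in\mathbb R^{n\times d}$ consist of $m\ge1$ fixed nonzero columns at unknown positions, with zeros elsewhere. The data are

$$x\sim\mathcal N(0,I_d),\qquad y=W^\star x+z,\qquad z\sim\mathcal N(0,I_n),$$

with $z$ independent of $x$. We minimize the absolute loss $|y-\overline Wx|_1$ for $T$ steps on fresh batches of size $B$, using $N=BT$ samples. With $k\ge0$ multipliers per column, the model is

$$\overline W_{ij}=W_{ij}\,s_j^{(1)}\cdots s_j^{(k)}.$$

The matrix starts at zero and the multipliers at one. A run *succeeds* if $\|\overline W_T-W^\star\|_F\le\frac12\|W^\star\|_F$.

**Optimizers and schedules.** A schedule assigns to the matrix, and separately to each multiplier vector, deterministic sequences $\eta_t\ge0$ and $\eta_t\lambda_t\in[0,1]$. It may depend on $d$ and on the nonzero columns, but not on their positions. Sign descent replaces $A_t(g)$ by $\operatorname{sign}g_t$, with independent fair coins for zero gradients. We let $d\to\infty$ with the nonzero columns, $k$ and the momenta fixed.

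**Theorem 3.1 (Sample complexity; App. D).**

*(a) For AdamW with $k=0$, every schedule and batch size with $N\le cd$ succeeds with probability at most $e^{-cd}$.*

*(b) For sign descent with any $k\ge0$, the same holds whenever $N\le cd^{1/(k+1)}$. Some schedule with $N=O(d^{1/(k+1)}\log^5d)$ achieves $\|\overline W_T-W^\star\|_F\to0$ in probability.*

*(c) For AdamW with $\beta_1>0$ and $k=1$, some schedule with no multiplier WD and $N=O(\log^3d)$ achieves $\|\overline W_T-W^\star\|_F\to0$ in probability.*

**What a redundant multiplier is worth.** Under sign descent, a factor moves a distance of order $T$ on a relevant column and $\sqrt T$ on an irrelevant one. The $k+1$ factors therefore give a contrast of $T^{(k+1)/2}$, which must exceed $\sqrt d$. Each further multiplier improves the exponent, although it adds no representational capacity. No fixed number removes the polynomial dependence on $d$.

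Under Adam, an irrelevant multiplier instead follows its learning rate down. Exponential learning-rate decay then gives exponential contrast.

## 4 Conclusion and discussion

Exempting a multiplier from WD does not leave it unregularized. Under Adam it inherits an ℓ₁ penalty whose strength is set by the adjacent matrix. A noise-only reference for multipliers should therefore inject noise at the effective matrix and train both factors. Sign descent is also an unreliable proxy for Adam on multipliers, since their sample complexities can differ exponentially.

The results have limits. The range of $\gamma$ covered by Theorem 2.1 is not quantified and may depend on $\Sigma$. The upper bounds in Theorem 3.1 use two-phase schedules designed for the proof. We do not treat Muon or a positive denominator offset, and we prove no sample lower bound for RMSProp with multipliers. We also do not claim that this drift explains the gain trajectories measured by Anonymous (2026). Its size relative to the task signal in language models remains to be measured.

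## References

Anonymous. Learnable multipliers: Freeing the scale of language model matrix layers. Submission to ICLR 2027, 2026.

M. D. Cattaneo and B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 5, 1966.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14, 1982.

J. Z. HaoChen, C. Wei, J. D. Lee, and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 115, 2017.

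A. Kosson, B. Messmer, and M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. *ICML*, 2024.

X. Li, H. Wen, and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. arXiv:2511.02773, 2025.

K. Lion, F. Hübler, B. Li, A. Orvieto, and N. He. Muown: Row-norm control for Muon optimization. arXiv:2605.10797, 2026.

D. Mehta, K. I. Kim, and C. Theobalt. On implicit filter level sparsity in convolutional neural networks. *CVPR*, 2019.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

T. Vaškevičius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.

M. Wang, S. Zhu, Y. Fang, B. Li, K. Shen, and S. Zhong. Negligible in size, significant in effect: On scale vectors in large language models. arXiv:2605.26895, 2026.

M. K. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

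K. Zhang, H. Wen, X. Li, and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.

Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

## A Related work

**Separately learned scales.** Anonymous (2026) proves that a scalar on fixed Zipf logits has a restoring mean Adam response. That response comes from the curvature of the loss, and joint training is outside its scope. Wang et al. (2026) prove that scale vectors accelerate gradient flow. They also show that undecayed ones grow without bound when continuous-time SGD fits a teacher with a decayed matrix. Our drift needs no signal, and Theorem 3.1 compares against every learning-rate and WD schedule.

**Biases of Adam.** Reddi et al. (2018) and Zhou et al. (2019) show that a large gradient is discounted by its own contribution to the denominator. We borrow from the latter the idea of summing a gradient's influence over later steps. That bias cancels for independent symmetric gradients. Ours arises because a gradient changes the size of later gradients.

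The closest calculation is the memory expansion of Cattaneo & Shigida (2026). It contains a term in the derivative of one coordinate's noise variance along other coordinates, which is the dependence in M2. They expand around a nonzero mean gradient and treat this term as neutral in sign. We work at zero mean gradient, where that expansion is singular, and obtain a definite sign and long-time confinement. Li et al. (2025) and Zhang et al. (2026) derive a sparsity-promoting bias from label noise near a manifold of minimizers. They let $\beta_2\to1$ with the learning rate, and $\beta_1$ does not enter their limits.

**Sparsity from products.** An $\ell_2$ penalty on *both* factors of a product is equivalent to an $\ell_1$ penalty (Hoff, 2017), and Mehta et al. (2019) observe Adam collapsing regularized normalization gains. SGD noise can collapse factors because its amplitude vanishes with them (HaoChen et al., 2021; Chen et al., 2023). Adam's normalization removes that overall amplitude. Gradient descent on products is known to recover sparse targets (Vaškevičius et al., 2019), while rotation-invariant methods perform poorly on them (Warmuth et al., 2024). Adam and sign descent are not rotation invariant, so our lower bounds need a different argument.

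## B Proof of Theorem 2.1

**Setup.** Write $|\cdot|$ for the Euclidean norm, $\sigma_i^2=\Sigma_{ii}$, and $\rho(v)=(v^\top\Sigma v)^{1/2}$. A *history* is a sequence $x=(x_0,x_1,\dots)$ of scalar gradients, most recent first. Put

$$\|x\|^2=\sum_jb_jx_j^2,\qquad A(x)=\frac{\sum_ja_jx_j}{\|x\|}.$$

Constants in this appendix do not depend on $\gamma$.

Let $(x_j,\zeta_j)_{j\ge0}$ be independent pairs of standard Gaussians with correlation $r$. Define

$$F(r)=\sum_{0\le j<l}b_ja_l\,\mathbb E\frac{\zeta_j\zeta_l\,x_jx_l\,D_{jl}(x)}{\|\zeta\|^3},\qquad D_{jl}(x)=\sum_{p=j+1}^l\frac{a_{l-p}}{(\sum_qb_qx_{p+q}^2)^{1/2}}.\tag{5}$$

With $\Gamma$ from Lemma B.2 and $Z\sim\mathcal N(0,\Gamma)$, the constant in the theorem is

$$\kappa=\sqrt2\;\mathbb E\frac{Q(Z)}{\rho(Z)},\qquad Q(v)=\sum_i\sigma_iF\Big(\frac{(\Sigma v)_i}{\sigma_i\rho(v)}\Big).\tag{6}$$

### B.1 The Adam ratio and stationary ABM

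**Lemma B.1 (Perturbing a history).** *For $x\neq0$ and any $h$,*

$$|A(x+h)-A(x)|\le2C_\beta\min\Big(1,\frac{\|h\|}{\|x\|}\Big),\qquad |A(x+h)-A(x)-A'(x)h|\le C\frac{\|h\|^2}{\|x\|^2}.$$

*If $x_0,\dots,x_{15}$ are iid standard Gaussians, then $\mathbb E\|x\|^{-8}\le C$.*

*Proof.* The map $A$ applies a linear functional of norm $C_\beta$ to $x/\|x\|$, which gives the first bound. The second is Taylor's theorem when $\|h\|\le\|x\|/2$. Otherwise it follows from $|A|\le C_\beta$ and $|A'(x)h|\le C_\beta\|h\|/\|x\|$. Finally, $\|x\|^2\ge b_{15}\sum_{j\le15}x_j^2$, and a $\chi^2_{16}$ variable has a finite inverse fourth moment. □

**Lemma B.2 (Limit law and small balls).** *As $\gamma\to0$, we have $\sqrt{2\gamma}\,w_0\Rightarrow\mathcal N(0,\Gamma)$ for some $\Gamma\succ0$, and*

$$\mathbb P(|w_0|\le x)\le C\gamma x^2\qquad(x\ge1).\tag{7}$$

*If $\Sigma$ has unit diagonal, then $\Gamma\succeq c\Sigma$ and $|\Gamma_{ii'}|\le C|\Sigma_{ii'}|$, with constants depending only on the momenta.*

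*Proof.* Working entrywise, let $V_t=\sum_jb_j\xi_{t-j}^2$ and

$$k_l=\xi_l\sum_{j\ge0}a_jV_{l+j}^{-1/2},\qquad \Gamma=\mathbb E\,k_0k_0^\top.$$

The $j$th term of $k_l$ is bounded by $a_j/\sqrt{b_j}$, which decays geometrically. Hence $k_l$ is bounded.

Let $c_0=\mathbb E[k_{0,i}\xi_{0,i}/\sigma_i]>0$, which depends only on the momenta. The entry $k_{0,i}$ depends only on the $i$th coordinate stream. Gaussian regression on that stream shows that $k_{0,i}-c_0\xi_{0,i}/\sigma_i$ is uncorrelated with all of $\xi_0$. Thus $\Gamma$ dominates $c_0^2$ times the correlation matrix of $\xi_0$.

The bound on $\Gamma_{ii'}$ is Gebelein's inequality: centered functions of two termwise $r$-correlated standard Gaussian sequences have correlation at most $|r|$ in absolute value.

Put $\omega_t=(1-\gamma)^{-1-t}\mathbf 1_{t<0}$. Regrouping (3) by gradient gives

$$w_0=\sum_l\sum_{j\ge0}\omega_{l+j}\,a_j\xi_lV_{l+j}^{-1/2}.$$

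Since $\sum_l|\omega_{l+j}-\omega_l|\le2j$, this is within a constant of $X=\sum_l\omega_lk_l$. It suffices to treat $X$.

Condition on all the unordered pairs $\{\xi_l,-\xi_l\}$. The $k_l$ become fixed vectors multiplied by independent fair signs. The conditional characteristic function and covariance of $X$ are

$$\varphi(u)=\prod_l\cos(\omega_l\langle u,k_l\rangle),\qquad \Lambda=\sum_l\omega_l^2k_lk_l^\top.$$

By Lemma B.1 and its proof, deleting all gradients more than $J$ steps from $l$ changes $k_l$ by $O(e^{-cJ})$ in $L^2$. The matrices $k_lk_l^\top$ therefore have summable covariances, and each entry of $\Lambda$ has variance $O(1/\gamma)$. Also $\mathbb E\Lambda=\Gamma/(\gamma(2-\gamma))$.

Chebyshev's inequality gives $2\gamma\Lambda\to\Gamma$ in probability, so $\varphi(\sqrt{2\gamma}\,u)\to e^{-u^\top\Gamma u/2}$. This proves the limit law. It also gives $\Lambda\succeq\Gamma/(4\gamma)$ outside an event of probability $O(\gamma)$.

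Esseen's (1966) inequality states that a random vector in $\mathbb R^n$ with characteristic function $\varphi$ satisfies

$$\mathbb P(|X|\le x)\le C_nx^n\int_{|u|\le1/x}|\varphi(u)|\,du.$$

For $x$ above a constant, $|\varphi(u)|\le e^{-u^\top\Lambda u/2}$ on this ball. On the good event, the conditional probability is thus at most $\min(1,C(\gamma x^2)^{n/2})$. Since $n\ge2$, this proves (7) for large $x$. Smaller $x\ge1$ follow by enlarging $C$. □

### B.2 The drift coefficient

*Proof of Theorem 2.1.* **Linearization.** Index time backward, so that $\xi_j,w_j,V_j$ are the values $j$ steps before time zero. Set

$$J=\lceil\log^2(1/\gamma)\rceil,\qquad \mathcal F=\sigma(\xi_l:l>J),\qquad v=w_J,\qquad \rho=\rho(v).$$

The vector $v$ is $\mathcal F$-measurable. By (7), the event $\rho<1$ contributes $O(\gamma)$ to $\mu$, so we work on $\rho\ge1$.

Let $\zeta_j=\langle v,\xi_j\rangle/\rho$ for $j\le J$, and $\zeta_j=0$ otherwise. Given $\mathcal F$, the variables $\zeta_0,\dots,\zeta_J$ are iid standard Gaussians. Write the multiplier's history as

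$$\langle w_j,\xi_j\rangle=\rho\zeta_j+h_j.$$

The ABM satisfies $|w_j|_\infty\le C_\beta/\gamma$ and has bounded increments. Hence $|h_j|\le CJ|\xi_j|$ for $j\le J$. The remaining part of $h$ has mean squared norm $O(\beta_2^J\gamma^{-2})=O(\gamma^2)$ and contributes $O(\gamma)$ below.

Expand $A$ at $\rho\zeta$ using Lemma B.1. The constant term has conditional mean zero. By (7), $\mathbb E[\rho^{-2};\rho\ge1]=O(\gamma\log(1/\gamma))$, so the remainder has mean $O(\gamma\log^5(1/\gamma))=o(\sqrt\gamma)$. The linear term is

$$\frac1\rho\sum_{j\le J}\Big(\frac{a_j}{\|\zeta\|}-\frac{b_j\zeta_j\sum_la_l\zeta_l}{\|\zeta\|^3}\Big)h_j.\tag{8}$$

**Averaging over signs.** Entrywise, we have the exact identity

$$w_j=\sum_{l>j}\widetilde D_{jl}\,\xi_l,\qquad \widetilde D_{jl}=\sum_{p=j+1}^l(1-\gamma)^{p-j-1}a_{l-p}V_p^{-1/2}.$$

Replacing any $\xi_l$ with $l\le J$ by $-\xi_l$ preserves the conditional law. It also preserves $\|\zeta\|$ and all the coefficients $\widetilde D$.

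Since $h_j=\langle w_j-v,\xi_j\rangle$ is odd in $\xi_j$, the first part of (8) has conditional mean zero. In the second part, $\zeta_jh_j$ is a sign-invariant term plus

$$\sum_{j<l\le J}\zeta_j\langle\widetilde D_{jl}\xi_l,\xi_j\rangle.$$

The $l$th summand is odd in $\xi_l$ alone, so it survives only against $a_l\zeta_l$. The conditional mean of (8) is therefore

$$-\frac1\rho\sum_i\sum_{j<l\le J}b_ja_l\,\mathbb E\Big[\frac{\zeta_j\zeta_l\,\xi_{j,i}\xi_{l,i}\,\widetilde D_{jl,i}}{\|\zeta\|^3}\,\Big|\,\mathcal F\Big].\tag{9}$$

**Passing to the limit.** Given $\mathcal F$, the pairs $(\xi_{j,i}/\sigma_i,\zeta_j)$ for $j\le J$ are distributed as in (5), with $r=(\Sigma v)_i/(\sigma_i\rho)$. Extend them by fresh pairs for $j>J$.

Because $|\widetilde D_{jl,i}\xi_{l,i}|\le C$, Lemma B.1 bounds the integrands in (9) in conditional $L^2$, uniformly in $j,l,\gamma$. For fixed $j,l$, replace $1-\gamma$ by one, and replace the tails of $V_p$ and $\|\zeta\|^2$ by those of the extension. The integrand changes by $o(1)$ in probability, since these tails have mean $O(\beta_2^{J-l})$.

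The weights $b_ja_l$ are summable, so (9) equals $-(Q(v)+e)/\rho$, where $e$ is bounded and tends to zero in probability. The same moment bounds show that $F$ is continuous on $[-1,1]$.

By (7), the variable $\mathbf 1_{\rho\ge1}/(\sqrt\gamma\rho)$ exceeds $y$ with probability at most $C/y^2$, so it is uniformly integrable. The function $Q$ is bounded, continuous away from zero, and homogeneous of degree zero. Lemma B.2 now gives $\mu/\sqrt\gamma\to\kappa$.

**Positivity.** Use

$$\|\zeta\|^{-3}=\frac2{\sqrt\pi}\int_0^\infty\sqrt u\,e^{-u\|\zeta\|^2}du.$$

Given $x$, the $\zeta_j$ are independent $\mathcal N(rx_j,1-r^2)$ variables. Completing the square gives

$$\mathbb E[\zeta_je^{-ub_j\zeta_j^2}\mid x]=\frac{rx_j}{1+2ub_j(1-r^2)}\,\mathbb E[e^{-ub_j\zeta_j^2}\mid x].$$

Applying this at $j$ and $l$ yields

$$F(r)=\frac{2r^2}{\sqrt\pi}\sum_{j<l}b_ja_l\int_0^\infty\frac{\sqrt u\;\mathbb E\big[x_j^2x_l^2D_{jl}(x)e^{-u\|\zeta\|^2}\big]}{(1+2ub_j(1-r^2))(1+2ub_l(1-r^2))}\,du.$$

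Every term is nonnegative. Keep only $j=0$, $l=1$ and $u\le1$. The denominator is then at most nine, and $\mathbb E[x_0^2x_1^2D_{01}e^{-\|\zeta\|^2}]$ is positive and continuous in $r\in[-1,1]$. Since $a_1>0$ when $\beta_1>0$, we get $F(r)\ge cr^2$. Hence $\kappa>0$.

**The trace bound.** Suppose $\Sigma$ has unit diagonal, and put $X=|\Sigma Z|^2$ and $Y=Z^\top\Sigma Z$. The bound on $F$ and Hölder's inequality give

$$\kappa\ge c\,\mathbb E\frac{X}{Y^{3/2}}\ge c\,\frac{(\mathbb EX^{2/5})^{5/2}}{(\mathbb EY)^{3/2}}\ge c'\frac{\mathbb EX}{(\mathbb EY)^{3/2}}.$$

The last step is Paley–Zygmund, using $\mathbb EX^2\le3(\mathbb EX)^2$. By Lemma B.2, $\mathbb EX=\operatorname{tr}(\Sigma^2\Gamma)\ge c\operatorname{tr}\Sigma^3$ and $\mathbb EY=\operatorname{tr}(\Sigma\Gamma)\le C\operatorname{tr}\Sigma^2$. This proves (4). □

## C Proof of Theorem 2.2

**Setup.** Fix $\gamma$ with $\mu>0$; constants may now depend on it. Let $\nu_t=\nu_0e^{-t/\tau}$, where $\tau=\infty$ means a constant rate. Let $\mathcal F_t$ be the past before $\xi_t$ is drawn, and define

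$$u_t=\frac{|s_t|}{\nu_t},\qquad Y_t=\sum_{j=1}^t\beta_2^{j/2}|\xi_{t-j}|^2.$$

The variable $Y_t$ controls the stored optimizer moments. For a $\delta$-null stream and any block length $H$,

$$\mathbb E[Y_{t+H}\mid\mathcal F_t]\le\beta_2^{H/2}Y_t+C_0,\qquad C_0=2\operatorname{tr}\Sigma\sum_{j\ge1}\beta_2^{j/2}.\tag{10}$$

We always take $1/\tau\le\delta\le1/(2H)$. If $u_t\le\delta\tau$, then for $p\le H$,

$$|u_{t+p}-u_t|\le e^{H/\tau}C_\beta H+(e^{H/\tau}-1)u_t\le C_1H,\qquad C_1=4C_\beta.\tag{11}$$

### C.1 Drift over a block

**Lemma C.1 (Block drift).** *Given $K,\varepsilon>0$, for every sufficiently large $H$ there are $L>2C_\beta H$ and $\delta>0$ such that every $\delta$-null stream satisfies*

$$\big|\mathbb E[u_{t+H}-u_t\mid\mathcal F_t]+\mu H\big|\le\varepsilon H\quad\text{on }\{Y_t\le K,\ L\le u_t\le\delta\tau\}.$$

*Proof.* Condition on $\mathcal F_t$ and relabel $t$ as zero. By the symmetry $(s,W)\mapsto(-s,-W)$, assume $s_0>0$. Put $w=W/\eta$, so that $|w|_\infty\le C_\beta/\gamma$ at all times. Constants below may depend on $K$, but not on $H,L,\delta$.

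Couple the next $H$ gradients with iid $\mathcal N(0,\Sigma)$ vectors $\xi^*_0,\dots,\xi^*_{H-1}$. The coupling fails with probability at most $H\delta$, which costs $O(\delta H^2)$ by (11). We may therefore assume that the gradients are these Gaussians. Extend $\xi^*$ independently to negative times, and let $w^*$ be its stationary ABM.

Within the block, $s$ stays positive and $|s_p/s_0-1|\le C_\beta H/L$. Before the block, for small $\delta$,

$$|s_{-j}/s_0|\le1+C_\beta je^{j/\tau}\le C\beta_2^{-j/4}.$$

Since $Y_0\le K$, the pre-block part of the history of $(s/s_0)\xi_i$ at step $p$ has norm at most $C\beta_2^{p/2}$. The corresponding part for $\xi_i^*$ obeys the same bound in $L^4$. Lemma B.1 gives

$$\|A_p(s\xi)-A_p(\xi^*)\|_{L^2}\le C(H/L+\beta_2^{p/2}).$$

WD contracts the bounded initial difference $w_0-w_0^*$. Hence, for some $\theta<1$,

$$\|w_p-w_p^*\|_{L^2}\le C(H/L+\theta^p).$$

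Now compare $g=\langle w,\xi\rangle$ with $g^*=\langle w^*,\xi^*\rangle$. The vector $\xi_p^*$ is independent of $w_p-w_p^*$, and the pre-block parts of both histories have norm $O(\beta_2^{p/2})$ in $L^2$. After enlarging $\theta<1$, the distance between the two histories at step $p$ is at most $C(H/L+\theta^p)$ in $L^2$.

The norm of the history of $g^*$ has a law independent of $p$. It is positive almost surely, because two consecutive values of $w^*$ almost surely do not both vanish. Lemma B.1 therefore gives

$$\mathbb E|A_p(g)-A_p(g^*)|\le\psi(H/L+\theta^p),\qquad \psi(x)=C\big(\sqrt x+\mathbb P(\|g^*\|\le\sqrt x)\big),$$

where $\psi$ is nondecreasing and $\psi(0+)=0$.

By definition, $\mathbb EA_p(g^*)=-\mu$. The learning-rate decay changes $u_H-u_0$ by $O(\delta H^2)$. The error in the lemma, divided by $H$, is thus at most

$$\frac1H\sum_{p<H}\psi(2\theta^p)+\psi(2H/L)+C\delta H.$$

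Choose $H$ large, then $L$ large, then $\delta$ small. □

### C.2 Confinement

We use an exponential drift argument in the style of Hajek (1982), with an extra factor for the optimizer state.

*Proof of Theorem 2.2.* **Lyapunov inequality.** Set

$$q=\frac{\mu}{8C_0},\qquad K=\frac{8(C_1+\mu)}q,\qquad z=\frac\mu{16C_1^2}.$$

Apply Lemma C.1 with $\varepsilon=\mu/2$, taking $H$ large enough that $\beta_2^{H/2}\le1/2$. Define

$$\alpha=z/H,\qquad \Phi_t=e^{\alpha u_t}(1+zqY_t).$$

Suppose $u_t\le\delta\tau$, and put $m_t=\mathbb E[u_{t+H}-u_t\mid\mathcal F_t]/H$. Using the lemma when it applies and (11) otherwise,

$$m_t\le-\frac\mu2+\frac{qY_t}8+(C_1+\mu)\mathbf 1_{u_t<L}.$$

We have $\alpha|u_{t+H}-u_t|\le C_1z\le1/64$. On this range, $e^x\le1+x+x^2$ and $e^x\le3/2$. Together with (10), these give

$$e^{-\alpha u_t}\,\mathbb E[\Phi_{t+H}\mid\mathcal F_t]\le1+zm_t+C_1^2z^2+\tfrac32zq\big(\tfrac12Y_t+C_0\big)=1+zqY_t+z\Big(m_t+\frac\mu4-\frac{qY_t}4\Big).$$

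Substituting the bound on $m_t$, with $c=\min(z\mu/4,1/8)$, we obtain

$$\mathbb E[\Phi_{t+H}\mid\mathcal F_t]\le(1-c)\Phi_t+C\qquad\text{on }\{u_t\le\delta\tau\}.\tag{12}$$

**Part (b).** For $\tau=\infty$, iterate (12). Times between multiples of $H$ are covered by (11).

**Part (c).** Here $u_0=\delta\tau/2$. The process $\Phi_{iH}-Ci$, stopped when $u_{iH}>\delta\tau$, is a supermartingale. The probability of stopping by time $T$ is therefore at most

$$(e^{\alpha\delta\tau/2}+CT)e^{-\alpha\delta\tau}.$$

Otherwise $u_t\le\delta\tau+C_1H$ for all $t\le T$. This gives $|s_t|\le3e^{-t/\tau}$ once $\delta\tau\ge2C_1H$.

**Part (a).** Apply Lemma C.1 afresh with arbitrary $K$ and $\varepsilon$. Let $\sigma$ be the first block boundary at which $u<L$. Until then $s$ is positive, and each conditional block drift differs from $-\mu H$ by at most

$$\varepsilon H+2C_1H\mathbf 1_{Y_t>K}.$$

By (10), $\mathbb P(Y_t>K)\le C_0/K$. Doob's inequality for the centered block increments then gives

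$$\mathbb E\max_{t\le\min(\sigma,T/\nu)}|s_t-(1-\mu\nu t)|\le T\Big(\varepsilon+\frac{2C_0C_1}K\Big)+O(\sqrt\nu).$$

If $\sigma\le T/\nu$, restart (12) at $\sigma$, with its original constants. Bounding $Y_\sigma$ by $\sum_{t\le T/\nu}Y_t$ shows that $\mathbb E[\Phi_\sigma;\sigma\le T/\nu]=O(1/\nu)$. As in part (c), the probability that $u$ then exceeds $\nu^{-1/2}$ before time $T/\nu$ is $O(\nu^{-1}e^{-\alpha/\sqrt\nu})$.

Thus $s$ follows the line until both are near zero, and afterward stays within $\sqrt\nu$ of zero. Let $\nu\to0$, then $\varepsilon\to0$ and $K\to\infty$. □

## D Proof of Theorem 3.1

The negative batch gradient for $\overline W$ is

$$G_t=\frac1B\sum_{\ell=1}^B\varsigma_{t\ell}\,x_{t\ell}^\top,\qquad \varsigma_{t\ell}=\operatorname{sign}(y_{t\ell}-\overline W_tx_{t\ell})\in\{\pm1\}^n.\tag{13}$$

### D.1 Lower bounds

The columns interact only through the $nN$ residual signs. We first replace these by an arbitrary fixed array. The columns then evolve independently, and each receives independent centered Gaussian gradients whose entries have variance $1/B$.

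**Lemma D.1 (Noise fills a column).** *Consider AdamW with $k=0$, or sign descent with any $k$. For each schedule there is $\Omega\ge0$ such that, for every fixed sign array, each column satisfies*

$$|\overline W_{T,\cdot j}|\le C\Omega,\qquad \mathbb P\big(|\overline W_{T,\cdot j}|\ge c\,\Omega\,(T+1)^{-(k+1)/2}\big)\ge p.$$

*The constants $c,C,p>0$ depend only on $n$, $k$ and the momenta.*

*Proof.* Each parameter ends as a sum of its normalized updates with weights

$$\omega_t=\eta_t\prod_{t<l<T}(1-\eta_l\lambda_l).$$

For a multiplier, treat the initial value as an extra step at $t=-1$, with step size one and a fixed sign. Let $\Omega_f=\sum_t\omega_t$ for each of the $k+1$ factors $f$, and put $\Omega=\prod_f\Omega_f$. Bounded updates give the upper bound. For the lower bound we may assume $\Omega>0$.

**AdamW.** Consider one entry, and set $\omega_t=0$ for $t\ge T$. Given the gradient magnitudes, its final value is $\sum_l\pm h_l$ with independent fair signs, where

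$$h_l=|G_l|\sum_{j\ge0}\omega_{l+j}\,a_jV_{l+j}^{-1/2}.$$

We have $h_l\le\sum_j\omega_{l+j}a_j/\sqrt{b_j}$, so Young's inequality gives $\sum h_l^2\le C\sum\omega_l^2$. The term $j=0$ gives $\mathbb Eh_l^2\ge c\omega_l^2$.

The entry therefore has second moment at least $c\sum\omega_l^2$ and fourth moment at most $C(\sum\omega_l^2)^2$. Paley–Zygmund and $\sum\omega_l^2\ge\Omega^2/T$ finish this case.

**Sign descent: a dichotomy for the weights.** Fix a small $\varepsilon>0$ and choose $c_1>0$ with $\log(1/(4c_1^2))\ge\varepsilon^{-2}$. For a factor $f$, put $h=c_1\Omega_f/\sqrt{T+1}$. One of the following holds:

1. $\sum_t\min(1,\omega_t^2/h^2)\ge1/\varepsilon$;
2. some $t_f$ satisfies $\omega_{t_f}\ge2h$ and $\sum_{l>t_f}\omega_l^2\le\varepsilon\omega_{t_f}^2$.

Indeed, let $R_t=4h^2+\sum_{l\ge t}\omega_l^2$. If case 2 fails, considering $\omega_t<2h$ and $\omega_t\ge2h$ separately gives

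$$\log(R_t/R_{t+1})\le\varepsilon^{-1}\min(1,\omega_t^2/h^2).$$

Summing over $t$ and using $\sum\omega_t^2\ge h^2/c_1^2$ yields case 1.

The update signs of any single parameter are independent and fair, since each gradient is conditionally symmetric. For such signs, the Kolmogorov–Rogozin inequality (Esseen, 1966) states that

$$\sup_x\mathbb P\Big(\Big|\sum_t\pm\omega_t-x\Big|\le h\Big)\le C\Big(\sum_t\min(1,\omega_t^2/h^2)\Big)^{-1/2}.$$

Omitting the initial value lowers the last sum by at most one. In case 1, the factor therefore ends below $h$ with probability $O(\sqrt\varepsilon)$.

In case 2, call step $t_f$ *good* if the factor's sup norm just after it is at least its step size. The initial step is always good. By Chebyshev's inequality, later steps contribute at most $\omega_{t_f}/2$ to every entry, except with probability $4n\varepsilon$. Outside this event, a good step leaves the factor at least $h$.

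**Sign descent: all factors at once.** Given the past, any step is good for all factors with probability at least $2^{-(k+1)}$. To see this, let $P$ be the product of the column's multipliers, and condition on its gradient $G$ up to sign.

If $P\langle W,G\rangle\ne0$, it is positive with probability $1/2$. Every multiplier and at least one matrix entry then move away from zero. If $P\langle W,G\rangle=0$, every nonzero multiplier has zero gradient and uses its own coin, while the first matrix entry moves by an independent fair sign. A multiplier at zero has a good step automatically.

There are at most $k+1$ times $t_f$. All factors therefore reach their thresholds with probability at least $2^{-(k+1)^2}-O(\sqrt\varepsilon)$, which is positive for small $\varepsilon$. □

*Proof of the lower bounds.* For each fixed sign array, Chernoff's bound shows that at least $pd/2$ columns satisfy the lower estimate, except with probability $e^{-pd/8}$. The actual run coincides with the run for one of the $2^{nN}$ arrays. With probability at least $1-2^{nN}e^{-pd/8}$, we therefore have

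$$\|\overline W_T\|_F^2\ge\frac{cd}{(T+1)^{k+1}}\max_j|\overline W_{T,\cdot j}|^2.$$

A successful run has $\|\overline W_T\|_F\le\frac32\|W^\star\|_F$ and a column of norm at least $\|W^\star\|_F/(2\sqrt m)$. This forces $T+1\ge c'd^{1/(k+1)}$. Since $T\le N$, both lower bounds follow. □

### D.2 Upper bounds

Both schedules first select the relevant columns and then fit them.

**Gradient law.** Let $\Delta=W^\star-\overline W_t$ and $r=\Delta_{ij}/\sqrt{1+|\Delta_{i\cdot}|^2}$. Given the past, Gaussian regression shows that $G_{t,ij}$ has the law of

$$\frac rB\sum_{\ell=1}^B|\zeta_\ell|+\sqrt{\frac{1-r^2}B}\;\zeta_0,\tag{14}$$

with iid standard Gaussians $\zeta_\ell$. Its mean is $\sqrt{2/\pi}\,r$, and its sign agrees with a nonzero $\Delta_{ij}$ with probability at least $1/2$.

Both schedules have $B/\log T\to\infty$. Gaussian concentration then shows that, with probability $1-o(1)$, all gradient entries in the $m$ relevant columns are within $o(1)$ of their conditional means at all times.

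During selection, the matrix learning rate is $d^{-3}$, and bounded updates will ensure $\|\overline W_t\|_F\le1/d$. Each residual sign then differs from the label sign with probability $O(1/d)$. Selection uses $o(d)$ samples, so with probability $1-o(1)$ it coincides with the run that uses $\varsigma=\operatorname{sign}y$ in (13). We analyze that run, whose gradients are iid.

**AdamW: selection.** Take $B=\lceil\log d\rceil$ and

$$\Sigma=\mathbb E[\operatorname{sign}(y)\operatorname{sign}(y)^\top].$$

This matrix does not depend on $d$. It is positive definite because every sign pattern has positive probability. Fix $\gamma$ with $\mu(\gamma)>0$, and choose the matrix WD accordingly. Use the multiplier schedule of Theorem 2.2(c), with $\tau=C_2\log d$, for $\lceil\tau\log d\rceil$ steps. Its learning rates have bounded sum, so all multipliers stay bounded.

For an irrelevant column, $\sqrt B\,G_{t,\cdot j}$ is $\mathcal N(0,\widehat\Sigma)$ given the labels, where $\widehat\Sigma$ is the batch average of $\operatorname{sign}(y)\operatorname{sign}(y)^\top$. Since $\widehat\Sigma\to\Sigma$ in probability and $\operatorname{tr}\widehat\Sigma=n$, this stream is $\delta$-null for large $d$. The factor $\sqrt B$ cancels from Adam's ratio. For large $C_2$, Theorem 2.2(c) and a union bound show that all irrelevant multipliers end with $|s_j|\le3/d$, with probability $1-o(1)$.

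A relevant multiplier never decreases. Suppose inductively that it has stayed in $[1,C]$. Each entry with $W^\star_{ij}\ne0$ has then received only updates of the correct sign, with normalized size bounded below. Its magnitude is thus at least a fixed fraction of the column's largest entry. The column's other entries have gradient $o(1)$. Hence $\langle W_{t,\cdot j},G_{t,\cdot j}\rangle\ge0$, which continues the induction.

**AdamW: fitting.** Set the multiplier learning rate and the matrix WD to zero. Take $\lceil\log^2d\rceil$ steps with matrix learning rate $1/\log d$. The irrelevant columns of $\overline W$ have total squared norm $O(\log^2d/d)$ throughout. Relevant entries have effective step size $\Theta(1/\log d)$.

Each relevant gradient entry is bounded and changes by $o(1)$ per step. During the first $\lceil\sqrt{\log d}\rceil$ steps, the weights move by $o(1)$ and the selection phase fades from Adam's moments. Afterward, the first and second moments are $s_jG_{t,ij}+o(1)$ and $s_j^2G_{t,ij}^2+o(1)$.

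Fix $\varepsilon>0$. While $\|\Delta\|_F$ is bounded, (14) shows that Adam's ratio is $\operatorname{sign}\Delta_{ij}+o(1)$ whenever $|\Delta_{ij}|\ge\varepsilon$. Inductively, $|\Delta_{ij}|\le\max(|W^\star_{ij}|,\varepsilon)+o(1)$, so $\|\Delta\|_F$ does stay bounded. Each relevant entry reaches error $\varepsilon$ within $O(\log d)$ steps and then stays within $\varepsilon+o(1)$.

The two phases use $O(\log^3d)$ samples, which proves (c).

**Sign descent.** Take $B=\lceil\log^2d\rceil$, no WD, and phases of length

$$T_0=\lceil d^{1/(k+1)}\log^3d\rceil.$$

For $k=0$, omit selection. Otherwise, use multiplier learning rate zero on the first step and one on the remaining selection steps. The argument above gives $\langle W_{t,\cdot j},G_{t,\cdot j}\rangle>0$ on relevant columns for $t\ge1$, so their multipliers end at $T_0$. Irrelevant multipliers are simple random walks. By Hoeffding's inequality, all of them end with magnitude at most $\sqrt{T_0}\log d$, with probability $1-o(1)$.

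Now freeze the multipliers and use matrix learning rate $T_0^{-k-1}\log d$. The effective step size is $(\log d)/T_0$ on relevant columns. On the others it is at most $h=T_0^{-k/2-1}\log^{k+1}d$.

By (14), irrelevant entries are biased toward zero. Their total squared norm therefore grows by at most $ndh^2$ per step in conditional expectation. Since

$$ndh^2T_0\le n(\log d)^{-(k+1)},$$

the supermartingale maximal inequality shows that this squared norm is $o(1)$ throughout, in probability.

Each relevant entry moves toward its target whenever its error exceeds $\varepsilon$, and its total available travel is $\log d$. It therefore ends within $\varepsilon+o(1)$. The sample count is $O(d^{1/(k+1)}\log^5d)$, which completes (b). □
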